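\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coroll}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\env}{\bar{\rho}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Higher-Order Safe Approximations of Univariate DRO]{Second-Order and Exponentially Accurate Safe Mixed-Integer Approximations for Distributional Robustness with Univariate Indicator Functions}
\author{Claude}
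\date{Autonomous unpublished manuscript}

\begin{abstract}
We study distributionally robust optimization (DRO) problems in which an interval is chosen and the ambiguity sets are given by moment bounds and a bounded envelope of the density. Dienstbier, Liers, R\"osel and Rolfes showed under a Slater-type assumption that these problems have a safe mixed-integer linear approximation with $O(N)$ variables and constraints and error $O(1/N)$. At the same size, we reduce the error to $O(N^{-2})$ for every bounded envelope, to $O(N^{-4})$ for envelopes of bounded variation, to $e^{-\Omega(\sqrt N)}$ for piecewise analytic envelopes such as Gaussian ones, and to $e^{-\Omega(N)}$ for piecewise polynomial envelopes. The ambiguity sets only have to be nonempty, and moments of any fixed order may be constrained. The higher rates come from an exact finite-dimensional reformulation in which a bounded number of grid points are decision variables. The polynomial rates are optimal up to logarithmic factors among models whose coefficients have logarithmic length. The rate for piecewise polynomial envelopes is optimal up to the constant in the exponent.
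\end{abstract}

\keywords{Distributionally Robust Optimization, Safe Approximation, Mixed-Integer Optimization, Error Bounds, Formulation Size}
\maketitle

\section{Introduction}\label{sec:intro}

Many decisions under uncertainty amount to the choice of an interval. In particle separation, for example, one fixes a time window in which material is collected. The window has to catch the desired substance and avoid the contaminants, although the distributions of their arrival times are only partly known. For a finite set $S$ of substances with ambiguity sets $\Pcal^s$ and weights $a^s$ of either sign, this leads to the distributionally robust optimization (DRO) constraint
\begin{equation}\label{eq:dro}
 \sum_{s\in S}\min_{\P\in\Pcal^s} a^s\,\P([x^-,x^+])\ \ge\ b .
\end{equation}
It is nonconvex in the decisions $x^-,x^+$, and each of its inner, or adversarial, problems is infinite-dimensional. We ask how large a mixed-integer linear program (MIP) must be if it accepts only points that satisfy \eqref{eq:dro} and accepts all points that do so with slack $\kappa$.

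We first recall related work and refer to \cite{KSW} for a survey of DRO. The standard exact reformulations for moment-based ambiguity sets \cite{DY,WKS} need convexity properties that an indicator function with variable end points lacks. Ambiguity sets of polynomial densities are treated by semidefinite programming in \cite{dKKP}. Dual attainment for generalized moment problems is proved in \cite{HMS} under a relative interior assumption. For a fixed interval, optimizing over densities below an envelope is a Markov moment problem. It is classical that the extremal densities of such problems switch between zero and the envelope at few points \cite{KN}.

The closest work is that of Dienstbier, Liers, R\"osel and Rolfes \cite{DLRR}, who introduced \eqref{eq:dro} for ambiguity sets with a bounded envelope and constraints on two moments. They dualize the adversarial problem on a uniform grid with $N$ cells and obtain a safe MIP with $\Theta(N)$ binary variables and constraints. Their main result \cite[Theorem~3.5]{DLRR} bounds the error by $O(1/N)$, provided that the bounds on the mean are distinct and a suitable nominal distribution exists. The optimal values converge under a strict feasibility condition, with no rate given. A multivariate safe approximation is developed in \cite{DLR}. We know of no better error bound for \eqref{eq:dro}. Table~\ref{tab:sizes} compares the bound of \cite{DLRR} with ours.

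\begin{table}[ht]
\caption{Order of the size of a safe MIP with error $\kappa$ for a fixed instance, where $\ell=\log_2(1/\kappa)$. The last five rows are proved in Corollary~\ref{cor:sizes}.}\label{tab:sizes}
\centering\small
\begin{tabular}{lccc}
\toprule
envelope & binaries & variables and constraints & nonzeros\\
\midrule
bounded, model of \cite{DLRR} & $\kappa^{-1}$ & $\kappa^{-1}$ & $\kappa^{-1}$\\
\midrule
bounded & $2\ell+O(1)$ & $\kappa^{-1/2}$ & $\kappa^{-1}$\\
bounded variation & $\ell$ & $\kappa^{-1/4}$ & $\kappa^{-1/2}$\\
piecewise $C^r$ & $\ell$ & $\kappa^{-1/(2r+2)}$ & $\kappa^{-1/(r+1)}$\\
piecewise analytic & $\ell$ & $\ell^2$ & $\ell^2$\\
piecewise polynomial & $\ell$ & $\ell$ & $\ell$\\
\bottomrule
\end{tabular}
\end{table}

Several of our tools are known. We certify nonnegativity by Bernstein coefficients \cite{Far}, and we subdivide at the zeros of all derivatives as in Thom's lemma \cite{BPR}. Products are linearized through binary expansions \cite{Glo,GACD}, and alternatives are selected by logarithmically many binary variables \cite{VN}. See \cite{BBBHH} for formulations of logarithmic size for quadratic terms. Splitting the address of a table entry into two parts is an idea from circuit synthesis \cite{Lup}. The lower bounds use the midpoint argument of \cite{LVZ} and the packing argument of \cite{KT}.

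The argument runs as follows. An error bound for the ambiguity set shows that the dual of the adversarial problem has bounded optimal solutions. The multiplier of the envelope constraint is then piecewise polynomial with a bounded number of pieces. In \cite{DLRR} this multiplier is a constant on each cell, whereas we allow a polynomial. On a fixed grid, an error now arises only in a bounded number of cells, which gives second order. If the grid points may move, a bounded number of cells gives no error at all. Writing these points with $L$ binary digits costs an error of order $2^{-L}$.

Section~\ref{sec:setting} states the model and proves the error bound. Section~\ref{sec:approx} derives the exact reformulation and the two approximations, and Section~\ref{sec:mip} writes the approximations as MIPs. Section~\ref{sec:lower} contains the lower bounds.

\medskip
\noindent\textbf{The contributions} of this article are:
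\begin{itemize}
\item An exact reformulation of \eqref{eq:dro} with a bounded number of variables for each $s\in S$, valid for all nonempty ambiguity sets (Theorem~\ref{thm:exact}).
\item Safe MIPs with explicit error bounds and the sizes in Table~\ref{tab:sizes} (Theorems~\ref{thm:inner} and~\ref{thm:mip}). For the Gaussian envelope of \cite[Example~2.5]{DLRR}, the size drops from $\kappa^{-1}$ to $\log^2(1/\kappa)$. For a fixed step envelope it drops to $\log(1/\kappa)$.
\item A convergence rate for the optimal values (Theorem~\ref{thm:outer}).
\item Lower bounds that match the last row of Table~\ref{tab:sizes} up to constants, the powers of $\kappa$ in our rows up to logarithms, and the count $2\ell+O(1)$ up to an additive constant (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Problem Setting and Notation}\label{sec:setting}

After an affine change of variables, all random variables and both end points take values in $T=[0,1]$. Let $\Ical=\{x=(x^-,x^+): 0\le x^-\le x^+\le 1\}$ and $I_x=[x^-,x^+]$. Put
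\[
 \val^s(x)=\min_{\P\in\Pcal^s}a^s\,\P(I_x),\qquad W(x)=\sum_{s\in S}\val^s(x).
\]
The problem of \cite{DLRR} is
\begin{equation}\label{eq:outer}
 \opt(b)=\sup\{c(x,\tilde x): (x,\tilde x)\in C,\ x\in\Ical,\ W(x)\ge b\},
\end{equation}
where $\tilde x$ stands for further decisions, $C$ is their joint feasible set with $x$, and $c$ is the objective. We omit the index $s$ when only one adversarial problem is concerned.

\subsection{Safe approximations and their accuracy}
A set $X\subseteq\Ical$ is a \emph{safe approximation with error $\kappa$} if
\begin{equation}\label{eq:accuracy}
 \{x\in\Ical: W(x)\ge b+\kappa\}\ \subseteq\ X\ \subseteq\ \{x\in\Ical: W(x)\ge b\}.
\end{equation}
A \emph{MIP formulation} of $X$ is a linear system in $x$ and auxiliary continuous and binary variables whose solution set projects onto $X$. Its \emph{size} is the number of variables plus the number of constraints. We count its nonzero coefficients separately. The description of $C$ is not counted.

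\subsection{Ambiguity sets with moment and envelope constraints}
Fix $k\ge1$ and write $m(g)=(\int_T t^lg(t)\,dt)_{l=0}^k$. We identify $p\in\R^{k+1}$ with the polynomial $\sum_l p_lt^l$. Thus $p^\top m(g)=\int_T pg$, and $|p(t)|\le\|p\|_1=\sum_l|p_l|$ on $T$.

Let $\env\colon T\to[0,K]$ be a measurable \emph{envelope}, with the same $K$ for all $s$. Let $D=\{m\in\R^{k+1}:Am\ge\beta\}$ be a polyhedron contained in $\{m_0=1\}$. We identify measures with their densities and set
\[
 \Rcal=\{\rho\in L^1(T):0\le\rho\le\env\},\qquad \Pcal=\{\rho\in\Rcal:m(\rho)\in D\}.
\]
Our only standing assumption is $\Pcal\ne\emptyset$. The minimum defining $\val(x)$ exists by weak$^*$ compactness in $L^\infty(T)$. The ambiguity sets of \cite{DLRR} correspond to $k=2$ and
\begin{equation}\label{eq:D2}
 D=\{m: m_0=1,\ \mu_-\le m_1\le\mu_+,\ m_2-(\mu_-+\mu_+)m_1+\mu_-\mu_+\le\sigma_+^2\}.
\end{equation}

For $\rho\in\Rcal$, let $\zeta(\rho)$ be the $\ell_\infty$-distance from $m(\rho)$ to $D$, and let $\dist(\rho,\Pcal)$ be the distance in $L^1$. The next lemma takes the place of a Slater condition. Its first step is an inequality of Remez type \cite{Rem}.

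\begin{lemma}\label{lem:errorbound}
For all $\rho\in\Rcal$ and $\rho_0\in\Pcal$,
\[
 \dist(\rho,\Pcal)\,\|\rho-\rho_0\|_{L^1}^k\le 4(22K)^k\,\zeta(\rho).
\]
\end{lemma}

\begin{proof}
Let $p\ne0$ and $\lambda>0$, and suppose that $E=\{t\in T:|p(t)|\le\lambda\}$ has measure $|E|>0$. As $E$ is compact, it contains points $t_0,\dots,t_k$ with $|E\cap[0,t_i]|=i|E|/k$. They satisfy $|t_i-t_j|\ge|i-j||E|/k$. Lagrange interpolation and the bound $\|\prod_{j\ne i}(t-t_j)\|_1\le2^k$ give
\begin{equation}\label{eq:remez}
 \|p\|_1\le\lambda\sum_{i=0}^k\frac{(2k/|E|)^k}{i!\,(k-i)!}
 =\lambda\,\frac{(4k/|E|)^k}{k!}\le\lambda\Big(\frac{11}{|E|}\Big)^k .
\end{equation}

Put $g=|\rho-\rho_0|\le K$, $\Delta=\int_Tg$ and $\zeta=\zeta(\rho)$. We may assume $\Delta,\zeta>0$. For $\lambda=\|p\|_1(\Delta/(22K))^k$, inequality \eqref{eq:remez} yields $|E|\le\Delta/(2K)$. Hence $\int_{T\setminus E}g\ge\Delta/2$, and
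\[
 \int_T|p|g\ge R\,\|p\|_1\qquad\text{with}\qquad R=\frac{\Delta^{k+1}}{2(22K)^k}.
\]
The left-hand side is the support function of the compact convex set $\{m(\sigma g):\|\sigma\|_{L^\infty}\le1\}$. This set therefore contains $[-R,R]^{k+1}$.

With $\theta=\zeta/R$, the claim reads $\dist(\rho,\Pcal)\le2\theta\Delta$. For $\theta\ge1/2$ it follows from $\rho_0\in\Pcal$. For $\theta<1/2$, choose $e$ with $m(\rho)+e\in D$ and $\|e\|_\infty=\zeta$. Then choose $\sigma$ with $|\sigma|\le1$ and $m(\sigma g)=(1-\theta)e/\theta$. The function
\[
 \rho'=(1-\theta)\rho+\theta\rho_0+\theta\sigma g
\]
lies pointwise between $\rho$ and $\rho_0$, so $\rho'\in\Rcal$. Moreover, $m(\rho')=(1-\theta)(m(\rho)+e)+\theta m(\rho_0)\in D$ and $\|\rho'-\rho\|_{L^1}\le2\theta\Delta$.
\end{proof}

We will need a constant $\Lambda$ such that
\begin{equation}\label{eq:Lambda}
 \dist(\rho,\Pcal)\le\Lambda\,\zeta(\rho)\qquad\text{for all }\rho\in\Rcal .
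\end{equation}
Parts (a) and (b) below provide one for every nonempty ambiguity set. Part (c) gives a value under the hypotheses of \cite[Theorem~3.5]{DLRR}, by the mixing argument used there and, earlier, in \cite{Rob}.

\begin{lemma}\label{lem:Lambda}\leavevmode
\begin{enumerate}
\item[(a)] If $\Pcal$ has $L^1$-diameter $\omega>0$, then \eqref{eq:Lambda} holds with $\Lambda=4(44K/\omega)^k$.
\item[(b)] If $\Pcal=\{\rho_0\}$, then $\rho_0=\env\,\one_{\{p>0\}}$ for a polynomial $p\neq0$ of degree at most $k$. The envelope $\rho_0$ and the polyhedron $\{m_0=1\}$ describe the same set $\Pcal$, and for these data \eqref{eq:Lambda} holds with $\Lambda=1$.
\item[(c)] Let $D$ be given by \eqref{eq:D2} with $\mu_-<\mu_+$, and let some $\rho_0\in\Pcal$ have mean $\mu=(\mu_-+\mu_+)/2$ and variance at most $\sigma_+^2$. Then \eqref{eq:Lambda} holds with $\Lambda=1+12/\gamma$, where $\gamma=\min\{\mu_+-\mu,(\mu_+-\mu)^2\}$.
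\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every $\rho$ satisfies $\sup_{\rho_0\in\Pcal}\|\rho-\rho_0\|_{L^1}\ge\omega/2$. Now apply Lemma~\ref{lem:errorbound}.

(b) Suppose that $m(\rho_0)$ is an interior point of the convex set $m(\Rcal)$. Then $m(\rho_0)=m(\rho_1)$ with $\rho_1=\theta\env/2+(1-\theta)\rho_2$ for some $\theta\in(0,1)$ and $\rho_2\in\Rcal$. Counting dimensions, we find a polynomial $\sigma\ne0$ of degree at most $k+1$ with $m(\sigma\env)=0$ and $|\sigma|\le\theta/2$ on $T$. Then $\rho_1\pm\sigma\env$ are distinct elements of $\Pcal$, a contradiction. So $m(\Rcal)$ has a supporting hyperplane at $m(\rho_0)$, that is, $\rho_0$ maximizes $\int_Tp\rho$ over $\Rcal$ for some $p\ne0$. This forces $\rho_0=\env\,\one_{\{p>0\}}$. For $0\le\rho\le\rho_0$ we have $\|\rho-\rho_0\|_{L^1}=1-\int_T\rho$, which proves the remaining claims.

(c) Let $\zeta=\zeta(\rho)$. Moving $\rho$ towards $0$ or towards $\env$ gives $\rho_1\in\Rcal$ of mass one with $\|\rho_1-\rho\|_{L^1}\le\zeta$. The vector $m(\rho_1)$ is within $2\zeta$ of $D$. As $\mu\in T$, it violates each inequality in \eqref{eq:D2} by at most $6\zeta$. The vector $m(\rho_0)$ satisfies each of them with slack at least $\gamma$. For $\theta=6\zeta/(\gamma+6\zeta)$, the density $(1-\theta)\rho_1+\theta\rho_0$ thus lies in $\Pcal$. Its distance from $\rho$ is at most $\zeta+2\theta$.
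\end{proof}

From now on we fix $\Lambda$ with \eqref{eq:Lambda}, after changing the data as in (b) if necessary. We abbreviate
\[
 U=(\Lambda+1)|a|,\qquad w=\tfrac12k(k+1)+1,\qquad J=3w,\qquad \Gamma(t)=m(\env\,\one_{[0,t]}).
\]
For $k=2$ we have $J=12$. The function $\Gamma$ lists the partial moments of the envelope.

\section{Safe Approximations of the DRO Constraint}\label{sec:approx}

We first treat a single adversarial problem and then return to Problem~\eqref{eq:outer}.

\subsection{Reformulation and approximation of the adversarial problem}
We write $f_+=\max\{f,0\}$.

\begin{lemma}\label{lem:dual}
Let $x\in\Ical$.
\begin{enumerate}
\item[(a)] If $y\ge0$, $p=A^\top y$, and $z$ is an integrable function with $z\ge(p-a\one_{I_x})_+$ almost everywhere, then $\beta^\top y-\int_Tz\env\le\val(x)$.
\item[(b)] There is $y\ge0$ such that $p=A^\top y$ satisfies $\|p\|_1\le\Lambda|a|$ and
\[
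 \val(x)=\beta^\top y-\int_T(p-a\one_{I_x})_+\,\env .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\rho\in\Pcal$ we have $a\int_{I_x}\rho=y^\top Am(\rho)-\int_T(p-a\one_{I_x})\rho\ge\beta^\top y-\int_Tz\env$.

(b) By \eqref{eq:Lambda}, every $\rho\in\Rcal$ satisfies $a\int_{I_x}\rho+\Lambda|a|\zeta(\rho)\ge\val(x)$, with equality for a worst-case density. Hence
\[
 \val(x)=\inf_{\rho\in\Rcal,\ m'\in D}\ \max_{\|p\|_1\le\Lambda|a|}\Big\{a\int_{I_x}\rho+p^\top\big(m'-m(\rho)\big)\Big\}.
\]
The expression in braces is affine in $p$, which ranges over a compact convex set. It is linear in the vector $(\int_{I_x}\rho,\,m'-m(\rho))$, which ranges over a convex subset of $\R^{k+2}$. By the minimax theorem \cite{Sion}, there is $p$ with $\|p\|_1\le\Lambda|a|$ and
\[
 \val(x)=\inf_{m'\in D}p^\top m'-\int_T(p-a\one_{I_x})_+\,\env .
\]
In particular, the infimum is finite. By linear programming duality it equals $\beta^\top y$ for some $y\ge0$ with $A^\top y=p$.
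\end{proof}

Next we express the condition on $z$ by finitely many inequalities. For $0\le u\le v\le1$, the \emph{Bernstein coefficients} $B(f;u,v)\in\R^{k+1}$ of a polynomial $f\in\R^{k+1}$ are defined by
\[
 f\big((1-\theta)u+\theta v\big)=\sum_{i=0}^kB_i(f;u,v)\binom ki\theta^i(1-\theta)^{k-i}.
\]
They are linear in $f$, with $B_0=f(u)$ and $B_k=f(v)$. For $f=t^l$, the coefficient $B_i$ is the average of all products of $l$ entries of the list that consists of $k-i$ copies of $u$ and $i$ copies of $v$; see \cite{Far}. We say that $z\in\R^{k+1}$ \emph{dominates $f$ on $[u,v]$} if
\[
 B(z;u,v)\ge0\qquad\text{and}\qquad B(z-f;u,v)\ge0 .
\]
These inequalities are linear in $(z,f)$ and polynomial in $(u,v)$. They imply $z\ge f_+$ on $[u,v]$.

\begin{lemma}\label{lem:bernstein}
Let $f\in\R^{k+1}$.
\begin{enumerate}
\item[(a)] For all $i,i'$ and all intervals $[u,v],[u',v']\subseteq T$, we have $|B_i(f;u,v)|\le\|f\|_1$ and
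\begin{align*}
 |B_i(f;u,v)-B_{i'}(f;u,v)|&\le k\|f\|_1(v-u),\\
 |B_i(f;u,v)-B_i(f;u',v')|&\le k\|f\|_1\max\{|u-u'|,|v-v'|\}.
\end{align*}
\item[(b)] There is a set $Z(f)$ of at most $w-1$ points with the following property. If $(u,v)\cap Z(f)=\emptyset$, then $B(f;u,v)\ge0$ or $B(f;u,v)\le0$.
\item[(c)] If $B(f;u,v)\ge0$ or $B(f;u,v)\le0$, then some $z\in\{f,0\}$ dominates $f$ on $[u,v]$ and equals $f_+$ there.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A product of $l\le k$ numbers from $[u,v]$ lies in $[u^l,v^l]\subseteq[0,1]$. A product of $l$ numbers from $T$ changes by at most $lh$ when each factor moves by at most $h$ within $T$. This proves the three bounds for monomials, and linearity gives the general case.

(b) Let $Z(f)$ consist of the real zeros of those polynomials among $f,f',\dots,f^{(k-1)}$ that do not vanish identically. It has at most $k+(k-1)+\dots+1=w-1$ elements. If $(u,v)$ avoids $Z(f)$, then none of these polynomials changes sign on $[u,v]$. We show for $l=k,\dots,0$ that the Bernstein coefficients of $f^{(l)}$, taken in degree $k-l$, are all nonnegative or all nonpositive. For $l=k$ there is only one coefficient. For $l<k$, the differences of consecutive coefficients of $f^{(l)}$ equal $(v-u)/(k-l)$ times the coefficients of $f^{(l+1)}$. By induction, the coefficients of $f^{(l)}$ form a monotone sequence. They therefore lie between $f^{(l)}(u)$ and $f^{(l)}(v)$, which do not have opposite signs.

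(c) Take $z=f$ in the first case and $z=0$ in the second.
\end{proof}

We now divide each of $[0,x^-]$, $[x^-,x^+]$ and $[x^+,1]$ into $w$ cells with variable end points. Put $a_j=a$ for $w<j\le2w$ and $a_j=0$ otherwise, and consider
\begin{subequations}\label{eq:free}
\begin{align}
 \max_{y,p,z,\xi}\quad&\beta^\top y-\sum_{j=1}^Jz_j^\top\big(\Gamma(\xi_j)-\Gamma(\xi_{j-1})\big)\label{eq:free_obj}\\
 \text{s.t.}\quad&y\ge0,\quad p=A^\top y,\quad\|p\|_1\le U,\\
 &0=\xi_0\le\xi_1\le\dots\le\xi_J=1,\quad\xi_w=x^-,\quad\xi_{2w}=x^+,\\
 &z_j\text{ dominates }p-a_j\text{ on }[\xi_{j-1},\xi_j],\quad\|z_j\|_1\le2U\quad(1\le j\le J).\label{eq:free_dom}
\end{align}
\end{subequations}

\begin{theorem}\label{thm:exact}
For every $x\in\Ical$, the optimal value of \eqref{eq:free} is $\val(x)$. It is attained at a point with $\|p\|_1\le\Lambda|a|$ and $z_j\in\{0,p-a_j\}$ for all $j$.
\end{theorem}

\begin{proof}
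Given a feasible point, let $z$ be the function that equals $z_j$ on $(\xi_{j-1},\xi_j)$. The objective value is $\beta^\top y-\int_Tz\env$, which is at most $\val(x)$ by Lemma~\ref{lem:dual}(a).

Conversely, take $y$ and $p$ from Lemma~\ref{lem:dual}(b). In each of $[0,x^-]$ and $[x^+,1]$, choose the $w-1$ free grid points so that they include all points of $Z(p)$ in that interval. Grid points may coincide. Do the same in $[x^-,x^+]$ with $Z(p-a)$. By Lemma~\ref{lem:bernstein}(b) and (c), there are $z_j\in\{0,p-a_j\}$ that satisfy \eqref{eq:free_dom} and give $z=(p-a\one_{I_x})_+$ almost everywhere. This point has value $\val(x)$.
\end{proof}

Hence \eqref{eq:dro} holds if and only if the problems \eqref{eq:free} for $s\in S$ have feasible points whose values sum to at least $b$. This finite nonlinear system loses no feasible point. It is thus also exact for \cite[Example~3.9]{DLRR}, where any strict underestimation makes the problem infeasible.

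To obtain linear models, we use two approximations.

\emph{Fixed grid.} Let $\tau_j=j/N$. Let $\val^{\rm fix}_N(x)$ be the optimal value of the linear program
\begin{subequations}\label{eq:fixed}
\begin{align}
 \max_{y,p,z^0,z^1}\quad&\beta^\top y-\int_{T\setminus I_x}z^0\env-\int_{I_x}z^1\env\label{eq:fixed_obj}\\
 \text{s.t.}\quad&y\ge0,\quad p=A^\top y,\\
 &z^0_j\text{ dominates }p\text{ on }[\tau_{j-1},\tau_j],\quad\|z_j^0\|_1\le U\quad(1\le j\le N),\\
 &z^1_j\text{ dominates }p-a\text{ on }[\tau_{j-1},\tau_j],\quad\|z_j^1\|_1\le U\quad(1\le j\le N),
\end{align}
\end{subequations}
where $z^i$ is the function that equals the polynomial $z^i_j$ on $(\tau_{j-1},\tau_j)$.

\emph{Free grid.} Let $h=2^{-L}\le1/k$, $T_h=\{0,h,\dots,1-h\}$ and $\Ical_h=\Ical\cap T_h^2$. Let $\hat\Gamma\colon T\to\R^{k+1}$ satisfy
\begin{equation}\label{eq:eta}
 \|\Gamma(t)-\hat\Gamma(t)\|_\infty\le\eta\qquad\text{for all }t\in T.
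\end{equation}
For $x\in\Ical_h$, let $\val^{\rm free}_L(x)$ be the optimal value of \eqref{eq:free} after three changes: we require $\xi_1,\dots,\xi_{J-1}\in T_h$, replace $\Gamma$ by $\hat\Gamma$, and subtract $4JU\eta$ from the objective.

\begin{theorem}\label{thm:inner}
For every nonempty ambiguity set,
\begin{align}
 0\le\val(x)-\val^{\rm fix}_N(x)&\le k^2(k+1)\,UK\,N^{-2}&&\text{for all }x\in\Ical,\label{eq:err_fix}\\
 0\le\val(x)-\val^{\rm free}_L(x)&\le JU\,\big(3K\,2^{-L}+8\eta\big)&&\text{for all }x\in\Ical_h.\label{eq:err_free}
\end{align}
\end{theorem}

\begin{proof}
The left inequality in \eqref{eq:err_fix} follows from Lemma~\ref{lem:dual}(a). For the right one, take $y$ and $p$ from Lemma~\ref{lem:dual}(b). Let $f\in\{p,p-a\}$, so that $\|f\|_1\le U$. On each cell where the Bernstein coefficients of $f$ have a common sign, choose the dominating polynomial from Lemma~\ref{lem:bernstein}(c). It equals $f_+$ on that cell.

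By Lemma~\ref{lem:bernstein}(b), at most $w-1$ cells remain. On such a cell the coefficients take both signs, and we choose the positive constant $\max_iB_i(f;\tau_{j-1},\tau_j)$. It dominates $f$, and by Lemma~\ref{lem:bernstein}(a) it is at most $\min\{U,kU/N\}$. The cell has envelope mass at most $K/N$. So using this constant in place of $f_+$ lowers the objective by at most $kUK/N^2$. Summing over both choices of $f$ gives the loss $2(w-1)kUK/N^2$, which is \eqref{eq:err_fix}.

At any feasible point of \eqref{eq:free}, replacing $\Gamma$ by $\hat\Gamma$ changes the objective by at most $J\cdot2U\cdot2\eta=4JU\eta$. Together with Theorem~\ref{thm:exact}, this proves the left inequality in \eqref{eq:err_free}.

For the right one, start from the optimal point in Theorem~\ref{thm:exact}. Round $\xi_1,\dots,\xi_{J-1}$ down to $T_h$ and call the new grid $\xi'$. Rounding preserves the order, moves each point by at most $h$, and fixes $x^\pm$. Put $z_j'=z_j+khU$, so that $\|z_j'\|_1\le2U$. Both $z_j$ and $z_j-(p-a_j)$ have norm at most $U$. By Lemma~\ref{lem:bernstein}(a), rounding lowers their Bernstein coefficients by at most $khU$. Hence $z_j'$ dominates $p-a_j$ on $[\xi'_{j-1},\xi'_j]$. Since $|z_j\env|\le UK$ on $T$,
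\[
 \sum_{j=1}^J\int_{\xi'_{j-1}}^{\xi'_j}z_j'\env\ \le\ \sum_{j=1}^J\int_{\xi_{j-1}}^{\xi_j}z_j\env+2JUKh+kUKh .
\]
As $k\le J$, the new point has value at least $\val(x)-3JUKh$ in \eqref{eq:free_obj}. Passing to $\hat\Gamma$ and subtracting $4JU\eta$ costs at most $8JU\eta$.
\end{proof}

Neither left inequality uses \eqref{eq:Lambda}. If $\Lambda$ is chosen too small, the approximations may lose accuracy, but they remain safe.

\subsection{Consequences for the outer problem}
Choose one of the two schemes. Let $\widehat{\val}{}^s$ be its value for $s\in S$, and let $\varepsilon^s$ be the corresponding bound in Theorem~\ref{thm:inner}. For the fixed grid, let $N\ge2$ be a power of two and define $T_h$ and $\Ical_h$ with $h=N^{-2}$. Put $\alpha=\sum_s|a^s|$. Let $X(b)$ be the set of all $x\in\Ical$ for which some $\hat x\in\Ical_h$ satisfies
\begin{equation}\label{eq:Xb}
 0\le x^\pm-\hat x^\pm\le h\qquad\text{and}\qquad\sum_{s\in S}\widehat{\val}{}^s(\hat x)\ge b+\alpha Kh .
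\end{equation}
Let $\widehat{\opt}(b)$ be the value of \eqref{eq:outer} with $W(x)\ge b$ replaced by $x\in X(b)$. As in \cite[Corollary~3.8]{DLRR}, shifting $b$ gives an upper bound as well.

\begin{coroll}\label{cor:safe}
The set $X(b)$ is a safe approximation with error $\kappa=\sum_s\varepsilon^s+2\alpha Kh$, and
\[
 \opt(b+\kappa)\le\widehat{\opt}(b)\le\opt(b)\le\widehat{\opt}(b-\kappa)\le\opt(b-\kappa).
\]
\end{coroll}

\begin{proof}
Let $0\le x^\pm-\hat x^\pm\le h$ and $\P\in\Pcal^s$. Then $\P(I_x)-\P(I_{\hat x})$ is a difference of two numbers in $[0,Kh]$, so $|W(x)-W(\hat x)|\le\alpha Kh$. Every $x\in\Ical$ has such a rounding $\hat x\in\Ical_h$. Theorem~\ref{thm:inner} now gives both inclusions in \eqref{eq:accuracy}. Applying them to $b$ and to $b-\kappa$ gives the inequalities.
\end{proof}

Call $\env$ \emph{piecewise} $C^r$, analytic or polynomial if $T$ splits into finitely many intervals such that, in the interior of each, $\env$ agrees with a function of that type defined on a neighborhood of the closed interval. These classes, and the class of envelopes of bounded variation, are preserved by the change of data in Lemma~\ref{lem:Lambda}(b).

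The strict feasibility condition of \cite[Theorem~3.7]{DLRR} asks for feasible points with $W(x)>b$ whose objective values are arbitrarily close to $\opt(b)$. For finite $\opt(b)$, it is equivalent to
\begin{equation}\label{eq:strict}
 \lim_{\kappa\downarrow0}\opt(b+\kappa)=\opt(b).
\end{equation}

\begin{theorem}\label{thm:outer}
Let all envelopes be piecewise analytic, let $C$ be compact and semialgebraic, let $c$ be continuous and semialgebraic, and let \eqref{eq:outer} be feasible. Then there is $\vartheta>0$, depending on the instance, such that $\widehat{\opt}(b-\kappa)-\opt(b)=O(\kappa^\vartheta)$ as $\kappa\to0$. If \eqref{eq:strict} holds, then $\vartheta$ can be chosen such that also $\opt(b)-\widehat{\opt}(b)=O(\kappa^\vartheta)$.
\end{theorem}

\begin{proof}
We use two facts about globally subanalytic sets \cite{vdD,vdDM}. First, this class contains the semialgebraic sets and the graphs of analytic functions restricted to compact intervals, and it is closed under products, Boolean operations and projections. Second, a function $f$ on an interval $(0,\kappa_0)$ whose graph is in the class and which tends to $0$ at $0$ satisfies $f(\kappa)=O(\kappa^\vartheta)$ for some $\vartheta>0$.

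By the first fact, each $\Gamma^s$ has a globally subanalytic graph. By Theorem~\ref{thm:exact} the same holds for $W$, and hence for $\opt$ on the set where it is finite. The function $W$ is Lipschitz continuous and $C$ is compact. So maximizers for $b-\kappa$ exist, and they accumulate at feasible points of \eqref{eq:outer} as $\kappa\downarrow0$. This shows $\opt(b-\kappa)\to\opt(b)$. Apply the second fact to $\opt(b-\kappa)-\opt(b)$ and, under \eqref{eq:strict}, to $\opt(b)-\opt(b+\kappa)$. Corollary~\ref{cor:safe} completes the proof.
\end{proof}

\section{Mixed-Integer Formulations of the Safe Approximations}\label{sec:mip}

Condition \eqref{eq:Xb} asks for feasible points of the approximating problems whose values have a large enough sum. We add their variables to the model. All nonlinear terms can then be removed without further error by the following standard devices.

\begin{lemma}\label{lem:products}
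Let $z,z_0,z_1,\dots$ be continuous variables with known bounds. The following terms have exact linear formulations that use no binary variables other than those named.
\begin{enumerate}
\item[(a)] The product $\xi z$, where $\xi=\sum_{l=1}^L2^{-l}\chi_l$ with binary $\chi_l$. The size and the number of nonzeros are $O(L)$.
\item[(b)] The terms $z_i$ and $g_{ii'}z$, where $(g_{jj'})$ is a constant $\nu\times\nu$ table, $\nu$ is a power of two, and each of $i,i'\in\{0,\dots,\nu-1\}$ is encoded by $\log_2\nu$ binary variables. The size is $O(\nu)$, with $O(\nu^2)$ nonzeros.
\end{enumerate}
\end{lemma}

\begin{proof}
If $|z|\le\bar z$ and $\chi\in\{0,1\}$, then $\pi=\chi z$ is equivalent to
\begin{equation}\label{eq:glover}
 |\pi|\le\bar z\chi,\qquad|\pi-z|\le\bar z(1-\chi).
\end{equation}
Using this for every digit proves (a).

For (b), introduce continuous variables $\lambda_0,\dots,\lambda_{\nu-1}\ge0$ with sum one. For each $l$, require that the sum of $\lambda_j$ over all $j$ whose $l$-th digit is one equals the $l$-th digit of $i$. This forces $\lambda_j=0$ for $j\ne i$, and so $\lambda_i=1$. Define $\lambda'$ from $i'$ in the same way. Then $z_i=\sum_j\lambda_jz_j$, and $\pi=g_{ii'}z$ is equivalent to
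\[
 \Big|\pi-\sum_jg_{jj'}\lambda_jz\Big|\le2\bar z\,\bar g\,(1-\lambda'_{j'})\qquad\text{for all }j',
\]
where $\bar g$ is the largest absolute value in the table. The $O(\nu)$ products $\lambda_jz_j$ and $\lambda_jz$ are expressed by \eqref{eq:glover}.
\end{proof}

\begin{theorem}\label{thm:mip}
The set $X(b)$ has the following MIP formulations. The implied constants depend only on $k$ and the numbers of rows of the matrices $A^s$.
\begin{enumerate}
\item[(a)] For the fixed grid, there is one with $4\log_2N$ binary variables, size $O(|S|N)$ and $O(|S|N^2)$ nonzeros.
\item[(b)] For the free grid, let each $\hat\Gamma^s$ be polynomial of degree at most $d$ on each of at most $n$ intervals that partition $T$. Then there is one with at most
\[
 \big(2+(J-3)|S|\big)L+(J-1)|S|(\log_2n+2)
\]
binary variables, size $O(|S|(d+1)(L+\sqrt n))$ and $O(|S|(d+1)(L+n))$ nonzeros.
\end{enumerate}
\end{theorem}

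\begin{proof}
In both cases we encode each of $\hat x^-,\hat x^+\in T_h$ by $\log_2(1/h)$ binary digits, which are shared by all $s$. It remains to model the problem for one $s$.

(a) The constraints of \eqref{eq:fixed} are linear, have $O(N)$ nonzeros and do not involve $\hat x$. With $H(t)=\int_0^t(z^1-z^0)\env$, the objective at $\hat x$ is
\[
 \beta^\top y-\int_Tz^0\env-H(\hat x^+)+H(\hat x^-).
\]
Its first two terms are linear. We introduce the values $H(\tau_j)$ as bounded variables through $H(0)=0$ and $H(\tau_j)-H(\tau_{j-1})=(z_j^1-z_j^0)^\top(\Gamma(\tau_j)-\Gamma(\tau_{j-1}))$. The two halves of the digits of $t\in\{\hat x^-,\hat x^+\}$ encode $i,i'\in\{0,\dots,N-1\}$ with $t=\tau_i+i'h$, and
\[
 H(t)=H(\tau_i)+(z^1_{i+1}-z^0_{i+1})^\top\big(\Gamma(\tau_i+i'h)-\Gamma(\tau_i)\big).
\]
Lemma~\ref{lem:products}(b) with $\nu=N$ selects $H(\tau_i)$ and the $k+1$ entries of $z^1_{i+1}-z^0_{i+1}$. It also multiplies each selected entry by the corresponding entry of $\Gamma(\tau_i+i'h)-\Gamma(\tau_i)$, which is read from a constant table.

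(b) Encode each of the $J-3$ remaining inner grid points by $L$ digits. The domination constraints in \eqref{eq:free_dom} consist of a bounded number of terms. Each term is a bounded variable or a constant, multiplied by at most $k$ grid points. Repeated use of Lemma~\ref{lem:products}(a) expresses them with size $O(L)$.

The objective contains a bounded number of terms $z\,\hat\Gamma_l(\xi_j)$ with a bounded scalar variable $z$. For $j\in\{0,J\}$ they are linear. For the other $j$, let $\nu$ be the least power of two with $\nu^2\ge n$. List the pieces of $\hat\Gamma$ that meet $T_h$ in a $\nu\times\nu$ table, with repetitions if necessary. For each $j$, select one piece by $2\log_2\nu\le\log_2n+2$ binary variables. Require $\xi_j$ to lie between the least and the largest point of $T_h$ in the selected piece. Both points are obtained from Lemma~\ref{lem:products}(b) with $z=1$.

Let $g_0,\dots,g_d$ be the coefficients of $\hat\Gamma_l$ on the selected piece. Horner's rule
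\[
 \pi_d=g_dz,\qquad\pi_i=\xi_j\pi_{i+1}+g_iz\quad(i=d-1,\dots,0)
\]
gives $\pi_0=z\,\hat\Gamma_l(\xi_j)$. All $\pi_i$ have known bounds, and each step uses each part of Lemma~\ref{lem:products} at most once. Adding up gives the stated counts.
\end{proof}

\begin{coroll}\label{cor:sizes}
Fix an instance with nonempty ambiguity sets whose envelopes belong to the class in one of the last five rows of Table~\ref{tab:sizes}. For every $\kappa\in(0,1/2]$, there is a safe approximation with error $\kappa$ that has a MIP formulation within the bounds of that row. If $A^s,\beta^s,a^s$ and $b$ are rational, all its coefficients can be chosen rational with $O(\log(1/\kappa))$ bits.
\end{coroll}

\begin{proof}
We combine Theorem~\ref{thm:inner}, Corollary~\ref{cor:safe} and Theorem~\ref{thm:mip}. For bounded envelopes, use the fixed grid with $N=\Theta(\kappa^{-1/2})$. In the other cases use the free grid with $L=\log_2(1/\kappa)+O(1)$. We then need \eqref{eq:eta} with $\eta$ at most a small multiple of $\kappa$. Recall that $\Gamma_l'(t)=t^l\env(t)$ almost everywhere.

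Suppose that $\env$ has total variation $V$. Cut $T$ at the multiples of $1/M$ and at the points where the accumulated variation passes a multiple of $V/M$. This gives $O(M)$ intervals of length at most $1/M$. In their interiors, $\Gamma_l'$ oscillates by at most $(V+kK)/M$. The chords of $\Gamma$ thus give $\eta\le(V+kK)/M^2$, so $d=1$ and $n=O(\kappa^{-1/2})$ suffice.

If $\env$ is piecewise $C^r$, Taylor polynomials of degree $d=r$ on $O(M)$ intervals of length at most $1/M$ give $\eta=O(M^{-r-1})$. If $\env$ is piecewise analytic, subdivide $T$ once into sufficiently short intervals. Cauchy's estimates then give $\eta=O(2^{-d})$ for the Taylor polynomials at the midpoints, so $n=O(1)$ and $d=O(L)$. If $\env$ is piecewise polynomial, take $\hat\Gamma=\Gamma$.

For the last claim, choose $K$ and $\Lambda$ integral. In all cases the monomial coefficients of $\hat\Gamma$ are bounded by $2^{O(d+1)}$. Rounding them to $O(L)$ binary digits increases $\eta$ by at most $2^{-L}$. For the fixed grid, round the values of $\Gamma$ to multiples of $N^{-3}$. This changes \eqref{eq:fixed_obj} by $O(UN^{-2})$ uniformly, and we add this bound to the margin in \eqref{eq:Xb}. All bounds needed in Lemma~\ref{lem:products} are polynomial in $1/\kappa$.
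\end{proof}

Under the assumptions of Theorem~\ref{thm:outer}, including \eqref{eq:strict}, two models of size $N$ therefore enclose $\opt(b)$ in an interval of length $e^{-\Omega(\sqrt N)}$. For piecewise polynomial envelopes the length is $e^{-\Omega(N)}$.

\section{Lower Bounds on the Model Size}\label{sec:lower}

All instances in this section use \eqref{eq:D2} with $\mu_-=0$ and $\mu_+=\sigma_+^2=1$. The moment inequalities are then redundant, so
\begin{equation}\label{eq:closed}
 \max_{\P\in\Pcal}\P(I_x)=\min\Big\{1,\int_{I_x}\env\Big\},\qquad
 \min_{\P\in\Pcal}\P(I_x)=\Big(1-\int_{T\setminus I_x}\env\Big)_+ .
\end{equation}
Each envelope below admits a density with mean $1/2$. If $\env\ge1$, take the uniform density. If $\env(t)=4t$, mix the restrictions of $\env$ to $[0,1/\sqrt2]$ and $[1/\sqrt2,1]$. Thus all instances satisfy the hypotheses of \cite[Theorem~3.5]{DLRR}, and our upper bounds apply to them uniformly with $K=4$ and $\Lambda=49$.

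A \emph{mixed-integer convex formulation} is defined like a MIP formulation, but with an arbitrary convex set and with general integer variables.

\begin{theorem}\label{thm:lower}
Let $0<\kappa\le1/50$.
\begin{enumerate}
\item[(a)] Let $|S|=1$, $\env(t)=4t$, $a=-1$ and $b=-1/2$. Every mixed-integer convex formulation of a safe approximation with error $\kappa$ has at least $\frac12\log_2(1/\kappa)-3$ integer variables.
\item[(b)] There is an instance with $|S|=2$ and $K=3/2$ for which every such formulation with only binary integer variables has at least $2\log_2(1/\kappa)-12$ of them. For general integer variables, the same holds with the bound $2\log_2(1/\kappa)-O(\sqrt{\log(1/\kappa)})$.
\item[(c)] Fix an integer $r\ge0$ and any encoding of subsets of $\Ical$ by bit strings. For small $\kappa$, there is an instance with $|S|=1$ and a smooth envelope satisfying $1\le\env\le3$ and $|\env^{(j)}|\le1$ for $1\le j\le r$, for which every safe approximation with error $\kappa$ needs $\Omega(\kappa^{-1/(r+1)})$ bits.
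\end{enumerate}
\end{theorem}

\begin{proof}
We use the midpoint argument of \cite{LVZ}. Suppose that $X$ has a formulation with $q$ integer variables. If two points of $X$ have feasible extensions whose integer parts agree modulo two, then their midpoint lies in $X$. So if $X$ contains $M$ points and none of their pairwise midpoints, then $2^q\ge M$.

(a) By \eqref{eq:closed}, $W=-\min\{1,Q\}$ with $Q(x)=2(x^+)^2-2(x^-)^2$. Let $f(u)=(u^2+1/4-\kappa/2)^{1/2}$, and consider the points $(u,f(u))$ for all integer multiples $u$ of $3\sqrt\kappa$ in $[0,1/2]$. There are at least $1/(6\sqrt\kappa)$ of them. They satisfy $Q=1/2-\kappa$ and hence lie in $X$. On $[0,1/2]$ we have $(f')^2\le2/3$. At the midpoint of the points for $u\ne u'$,
\[
 Q=\frac12-\kappa+\frac{(u-u')^2-(f(u)-f(u'))^2}{2}\ge\frac12-\kappa+\frac{9\kappa}{6}>\frac12 .
\]
This midpoint is not in $X$. Hence $2^q\ge1/(6\sqrt\kappa)$.

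(b) Let $M=\lfloor1/(50\kappa)\rfloor$ and $E\subseteq\{0,\dots,M\}$. Put $E^-=0.1+10\kappa E$ and $E^+=0.7+10\kappa E$, and define
\[
 G(t)=\begin{cases}\phantom{-}\frac14\dist\big(t,E^-\cup\{0,\frac12\}\big),&t\le\frac12,\\[2pt]
 -\frac14\dist\big(t,E^+\cup\{\frac12,1\}\big),&t\ge\frac12.\end{cases}
\]
Take $\env^1=5/4+G'$, $\env^2=5/4$, $a^1=1$, $a^2=-1$ and $b=-1/4-\kappa$. Both envelopes have values in $[1,3/2]$ and total mass $5/4$. On the square $[0.1,0.3]\times[0.7,0.9]$, formula \eqref{eq:closed} gives
\[
 W(x)=G(x^+)-G(x^-)-\tfrac14 .
\]
Hence $E^-\times E^+\subseteq X$. Call a point of the square \emph{bad} if $\dist(x^-,E^-)\ge5\kappa$ or $\dist(x^+,E^+)\ge5\kappa$. A bad point has $W\le-1/4-5\kappa/4<b$ and is not in $X$.

For $E=\{0,\dots,M\}$, the segment between two distinct points of $E^-\times E^+$ contains a bad point. The two points therefore need different binary vectors, and $2^q\ge(M+1)^2\ge(50\kappa)^{-2}$. For general integer variables, we use Behrend's theorem \cite{Beh}: there is a set $E\subseteq\{0,\dots,M\}$ with $|E|\ge M\,2^{-O(\sqrt{\log M})}$ that contains no three-term arithmetic progression. For this set, all pairwise midpoints of $E^-\times E^+$ are bad. So $2^q\ge|E|^2$.

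(c) Fix a smooth function $\psi$ on $\R$ with support in $(0,1)$ and $\psi_0=\psi(1/2)>0$, whose derivatives of orders $1,\dots,r+1$ are at most one in absolute value. Let $M$ be the largest integer such that $\delta=1/(4M)$ satisfies $\psi_0\delta^{r+1}\ge\kappa$. Then $M=\Theta(\kappa^{-1/(r+1)})$. For $\sigma\in\{-1,1\}^M$, let $\env_\sigma$ be the derivative of
\[
 2t+\delta^{r+1}\sum_{i=1}^M\sigma_i\,\psi(t/\delta-i+1).
\]
This envelope satisfies the stated bounds, and the sum vanishes for $t\ge1/4$. Take $a=-1$, $b=-1/2$ and $t_i=(i-\frac12)\delta$. By \eqref{eq:closed},
\[
 W\big(t_i,t_i+\tfrac14\big)=b+\sigma_i\psi_0\delta^{r+1}.
\]
A safe approximation with error $\kappa$ thus contains $(t_i,t_i+1/4)$ if and only if $\sigma_i=1$. So the $2^M$ instances need distinct bit strings, and one of them needs at least $M$ bits.
\end{proof}

\begin{remark}
Part (a) shows that the last row of Table~\ref{tab:sizes} has the optimal order, and part (b) shows that the factor $2$ in the number of binary variables for bounded envelopes is optimal. For part (c), consider MIPs whose coefficients have $O(\log(1/\kappa))$ bits, as in Corollary~\ref{cor:sizes}. Such a MIP with $\nu$ nonzeros can be written with $O(\nu\log(\nu/\kappa))$ bits, and its size is $\Omega(\sqrt\nu)$. Hence all powers of $\kappa$ in the last five rows of Table~\ref{tab:sizes} are optimal for these MIPs up to logarithmic factors. Bounded envelopes are covered by $r=0$, and envelopes of bounded variation by $r=1$.
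\end{remark}

\section{Conclusion}

Polynomial multipliers for the envelope constraint raise the first-order approximation of \cite{DLRR} to second order for all bounded envelopes. When the grid points are variables, a bounded number of cells represents the DRO constraint exactly, and binary expansions of these points give safe MIPs of polylogarithmic size for piecewise analytic envelopes. Neither construction needs a Slater condition on the ambiguity sets.

For piecewise analytic envelopes, a gap remains between the lower bound $\log(1/\kappa)$ and the upper bound $\log^2(1/\kappa)$. Our results concern model size and accuracy, and we have not tested the formulations computationally. Their running time will also depend on the strength of their linear relaxations, and solver tolerances limit the useful number of digits.

\begin{thebibliography}{99}\small

\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. 2nd ed., Springer, 2006.

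\bibitem{BBBHH} B.~Beach, R.~Burlacu, A.~B\"armann, L.~Hager, and R.~Hildebrand. Enhancements of discretization approaches for non-convex mixed-integer quadratically constrained quadratic programming: Part I. arXiv:2211.00876.

\bibitem{Beh} F.~A.~Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA} 32 (1946).

\bibitem{DY} E.~Delage and Y.~Ye. Distributionally robust optimization under moment uncertainty with application to data-driven problems. \emph{Oper. Res.} 58 (2010).

\bibitem{DLR} J.~Dienstbier, F.~Liers, and J.~Rolfes. A positive semidefinite safe approximation of multivariate distributionally robust constraints determined by simple functions. \emph{J. Optim. Theory Appl.} 208, article 1. arXiv:2310.05612.

\bibitem{DLRR} J.~Dienstbier, F.~Liers, F.~R\"osel, and J.~Rolfes. Safe mixed-integer approximation for non-convex distributional robustness with univariate indicator functions. arXiv:2301.11185, version of October 2026.

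\bibitem{vdD} L.~van den Dries. A generalization of the Tarski--Seidenberg theorem, and some nondefinability results. \emph{Bull. Amer. Math. Soc.} 15 (1986).

\bibitem{vdDM} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84 (1996).

\bibitem{Far} R.~T.~Farouki. The Bernstein polynomial basis: a centennial retrospective. \emph{Comput. Aided Geom. Design} 29 (2012).

\bibitem{Glo} F.~Glover. Improved linear integer programming formulations of nonlinear integer problems. \emph{Management Sci.} 22 (1975).

\bibitem{GACD} A.~Gupte, S.~Ahmed, M.~S.~Cheon, and S.~Dey. Solving mixed integer bilinear problems using MILP formulations. \emph{SIAM J. Optim.} 23 (2013).

\bibitem{HMS} S.~Halaseh, V.~Magron, and M.~Skomra. Duality attainment and strict feasibility of the generalized moment problem and its relaxations. arXiv:2604.15072.

\bibitem{dKKP} E.~de Klerk, D.~Kuhn, and K.~Postek. Distributionally robust optimization with polynomial densities: theory, models and algorithms. \emph{Math. Program.} 181 (2020).

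\bibitem{KT} A.~N.~Kolmogorov and V.~M.~Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14 (1959).

\bibitem{KN} M.~G.~Krein and A.~A.~Nudelman. \emph{The Markov Moment Problem and Extremal Problems}. American Mathematical Society, 1977.

\bibitem{KSW} D.~Kuhn, S.~Shafiee, and W.~Wiesemann. Distributionally robust optimization. \emph{Acta Numer.} 34 (2025).

\bibitem{LVZ} M.~Lubin, J.~P.~Vielma, and I.~Zadik. Mixed-integer convex representability. \emph{Math. Oper. Res.} 47 (2022).

\bibitem{Lup} O.~B.~Lupanov. A method of circuit synthesis. \emph{Izv. VUZ Radiofizika} 1 (1958).

\bibitem{Rem} E.~J.~Remez. Sur une propri\'et\'e des polyn\^omes de Tchebycheff. \emph{Comm. Inst. Sci. Kharkow} 13 (1936).

\bibitem{Rob} S.~M.~Robinson. An application of error bounds for convex programming in a linear space. \emph{SIAM J. Control} 13 (1975).

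\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.} 8 (1958).

\bibitem{VN} J.~P.~Vielma and G.~L.~Nemhauser. Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. \emph{Math. Program.} 128 (2011).

\bibitem{WKS} W.~Wiesemann, D.~Kuhn, and M.~Sim. Distributionally robust convex optimization. \emph{Oper. Res.} 62 (2014).

\end{thebibliography}

\end{document}
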